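# A Short Proof of the Corrected Error Bound for Randomized Nyström Kernel Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized Nyström kernel regression samples $p$ columns of a kernel matrix and compresses them with a randomized SVD. The main theorem of Trokicić and Todorović states that, once $p$ exceeds an explicit threshold, the expected in-sample error is at most $1+6\delta$ times that of exact kernel regression. The printed statement is false: its threshold multiplies by a quantity that its proof divides by, and we give a counterexample. We prove the corrected statement in a few lines, with no probability and no auxiliary results, under a weaker hypothesis and with the factor $1+3\delta$. The corrected threshold can be met only under heavy regularization. We therefore also give a short proof of the bound $1+6\delta$ for arbitrary regularization, when the sample size and the sketch size are large compared with the degrees of freedom.

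*Keywords.* kernel regression, Nyström method, randomized SVD, degrees of freedom

## 1. Introduction

Kernel ridge regression on $n$ points requires solving a linear system with an $n\times n$ kernel matrix $K$, which takes $O(n^3)$ operations by a direct method. The Nyström method [15] lowers this cost by working with $p$ random columns of $K$. Li, Bi, Kwok and Lu [9] lowered it further by applying the randomized SVD of Halko, Martinsson and Tropp [7] to the sampled $p\times p$ block. This combination is called the RNyström method.

For the plain Nyström method, Bach [2] bounded the expected in-sample error by $1+4\delta$ times the exact one. His sample size is of order $d/\delta$ times a logarithm, where $d$ is the maximal marginal degrees of freedom. Related guarantees are known for leverage score sampling [3, 11], determinantal sampling [8] and Gaussian sketches [16]. Trokicić and Todorović [13, Theorem 3.7] stated an analogue of Bach's theorem for the RNyström method. Their argument uses a regularized approximation, a comparison of two sampling schemes, the matrix Bernstein inequality and an error bound for the randomized SVD. We know of no other proof or correction of their theorem.

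That theorem cannot be proved exactly as printed, because it is false (Proposition 4.1). We prove it with the threshold that the argument in [13] requires (Theorem 3.1). The idea is that $p\le n$, so this threshold forces $\|K\|$ to be small compared with the ridge term. It then suffices to compare both predictors with the zero predictor. This comparison is not new: Bach uses it on an exceptional event in the proof of [2, Theorem 1], and it is a crude case of the resolvent estimate in the proof of [8, Theorem 3]. Our observation is that it proves the whole corrected theorem.

The same observation shows that the corrected theorem says little about the algorithm. So we also prove the intended conclusion without heavy regularization (Theorem 3.6), using a sample size of Bach's type and a lower bound on the sketch size. Some lower bound on the sketch size is necessary.

Section 2 describes the method and the statement in question. Section 3 contains the two proofs, which are independent of each other. The counterexample is in Section 4, and Section 5 concludes.

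## 2. Approximate kernel regression

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the positive semidefinite order, and $M^+$ for the pseudoinverse.

### 2.1. The RNyström predictor

Fix a positive semidefinite matrix $K\in\mathbb R^{n\times n}$, a vector $z\in\mathbb R^n$ and $\lambda>0$. For any positive semidefinite $M$ let $z_M=(M+n\lambda I)^{-1}Mz$, so that

$$z-z_M=\Big(I+\frac{M}{n\lambda}\Big)^{-1}z. \tag{1}$$

Let $1\le k<p\le n$, let $l\ge2$ be the oversampling parameter, and put $s=k+l$. Draw a uniform random $p$-element subset $S\subseteq\{1,\dots,n\}$ and an independent standard Gaussian matrix $\Omega\in\mathbb R^{p\times s}$. Put $W=K(S,S)$ and let $Q$ be the orthonormal factor in a thin QR decomposition of $W\Omega$. Thus $Q$ has at most $s$ columns, and its range contains that of $W\Omega$. The matrix analyzed in [13] is

$$L=K(:,S)\,Q\,(Q^TWQ)^+\,Q^TK(S,:). \tag{2}$$

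It is positive semidefinite and has rank at most $s$. Theorem 3.1 and Proposition 4.1 use nothing else about $L$, so they also cover the variant that keeps only the $k$ leading eigenpairs of $Q^TWQ$.

### 2.2. The bound and its threshold

Define

$$d=n\max_i\big[K(K+n\lambda I)^{-1}\big]_{ii},\qquad R^2=\|K\|,\qquad t=1+\sqrt{\frac{k}{l-1}}+\frac{e\sqrt{k+l}}{l}.$$

For $\delta\in(0,1)$, Theorem 3.7 of [13] asserts that

$$\frac1nE\|z_L-z\|^2\le(1+6\delta)\,\frac1n\|z_K-z\|^2 \tag{3}$$

whenever

$$p\ge2\Big(\log n\sqrt{\frac{6d\log n}{10\delta}}+tR^2\cdot\frac{\lambda\delta}{2}\Big). \tag{4}$$

The last step of the argument there needs a sum of two nonnegative terms to be at most $1/2$. One of them is $tR^2/(p\gamma)$, where $\gamma=\lambda\delta/2$. The threshold must therefore contain $tR^2/\gamma$, whereas (4) contains $tR^2\gamma$. The corrected hypothesis is

$$p\ge2\Big(\log n\sqrt{\frac{6d\log n}{10\delta}}+tR^2\cdot\frac{2}{\lambda\delta}\Big). \tag{5}$$

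## 3. Analysis of the in-sample error

### 3.1. The corrected theorem

Condition (5) implies $p\ge R^2/(\lambda\delta)$, and this is all we need.

**Theorem 3.1.** *Let $\delta\in(0,1)$ and $p\ge R^2/(\lambda\delta)$. Then, for every outcome of $S$ and $\Omega$,*

$$\|z_L-z\|^2\le(1+3\delta)\|z_K-z\|^2.$$

*In particular, (5) implies (3).*

*Proof.* Since $p\le n$, we have $\|K\|/(n\lambda)\le\delta$. Apply (1) first to $L\succeq0$ and then to $K$:

$$\|z-z_L\|\le\|z\|=\Big\|\Big(I+\frac{K}{n\lambda}\Big)(z-z_K)\Big\|\le(1+\delta)\|z-z_K\|.$$

Finally, $(1+\delta)^2\le1+3\delta$. □

The theorem also proves the printed statement whenever $t\lambda^2\delta^2\ge1$, since (4) then gives $p\ge tR^2\lambda\delta\ge R^2/(\lambda\delta)$.

### 3.2. Arbitrary regularization

We now allow $\|K\|/(n\lambda)$ to be large. Put

$$A=\frac{K}{n\lambda},\qquad a=\|A\|,\qquad \Phi=A^{1/2},\qquad \bar d=\operatorname{tr}A(A+I)^{-1},\qquad \|x\|_*^2=x^T(I+A)x.$$

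The number $\bar d$ is the usual degrees of freedom, and $\bar d\le d$. We use two standard results. The first is the matrix Chernoff inequality for sampling without replacement, with rounded constants. Gittens [6] applied it to the Nyström method.

**Theorem 3.2.** [14, Theorem 2.2] *Let $X_1,\dots,X_n$ be positive semidefinite $m\times m$ matrices with $\|X_i\|\le b$ and $\frac1n\sum_iX_i=\mu I$, where $\mu>0$. Let $Y=\frac1p\sum_{i\in S}X_i$. Each of the events $\lambda_{\min}(Y)\le\mu/2$ and $\lambda_{\max}(Y)\ge2\mu$ has probability at most $m\exp(-p\mu/(8b))$.*

**Theorem 3.3.** [10, Section 3.2] *If $G\in\mathbb R^{r\times s}$ is standard Gaussian and $s\ge r+2$, then $E(GG^T)^{-1}=I/(s-r-1)$.*

Our first lemma reduces (3) to approximating one fixed vector at a time, so no estimate of $\|K-L\|$ is needed. It starts from the familiar fact that ridge regression on a subspace returns the best approximation of the full solution in the regularized norm (see, for example, [5, Section 3.5]).

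**Lemma 3.4.** *Let $P$ be the orthogonal projection onto a random subspace $V\subseteq\mathbb R^n$, and let $L=n\lambda\,\Phi P\Phi$. Suppose that*

$$E\min_{w\in V}\|w-\Phi u\|_*^2\le\varepsilon\|u\|^2\qquad\text{for every }u\in\mathbb R^n.$$

*Then $E\|z-z_L\|^2\le(1+3\varepsilon)\|z-z_K\|^2$.*

*Proof.* The minimum is a quadratic form $u^TNu$ with $N\succeq0$, and the hypothesis says that $\|EN\|\le\varepsilon$. Put $J=(I+A)^{-1}$, $J_L=(I+\Phi P\Phi)^{-1}$ and $u=Jz=z-z_K$.

For any matrix $X$, the function $\|z-Xw\|^2+\|w\|^2$ attains its minimum $z^T(I+XX^T)^{-1}z$ at $w=X^T(I+XX^T)^{-1}z$. Taking $X=\Phi$ gives

$$\|z-\Phi w\|^2+\|w\|^2=z^TJz+\|w-\Phi u\|_*^2. \tag{6}$$

Taking $X=\Phi P$ shows that the minimum of (6) over $V$ is $z^TJ_Lz$. It is attained at $w_V=P\Phi J_Lz$, and $\Phi w_V=z_L$. Hence $z^TJ_Lz=z^TJz+u^TNu$ for all $z$, that is, $J_L-J=JNJ$. Since $z_K=\Phi^2u$, we obtain

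$$z_K-z_L=(J_L-J)z=JNu,\qquad \|z_K-z_L\|^2=\|\Phi(\Phi u-w_V)\|^2\le u^TNu.$$

Now write $z-z_L=u+(z_K-z_L)$ and use $\|J\|\le1$:

$$E\|z-z_L\|^2\le\|u\|^2+2u^TJ(EN)u+u^T(EN)u\le(1+3\varepsilon)\|u\|^2.\qquad\square$$

The second lemma supplies the approximating vector. The construction matches the leading coordinates exactly and is taken from [7, Sections 9 and 10]. See [4] for a sharp analysis of Gaussian low-rank approximation.

**Lemma 3.5.** *Let $C\succeq0$ have eigenvalues $c_1,\dots,c_n$, let $\gamma>0$, and let $G\in\mathbb R^{n\times s}$ be standard Gaussian, where*

$$s\ge2+\sum_j\min(1,c_j/\gamma). \tag{7}$$

*For every $v\in\mathbb R^n$ there is a random vector $w\in\operatorname{range}(C^{3/2}G)$ such that $h=v-w$ satisfies*

$$h^TCh\le\gamma\|h\|^2\ \text{ almost surely},\qquad E\|h\|^2\le2\gamma\,v^T(C+\gamma I)^{-1}v.$$

*Proof.* By rotation invariance we may assume that $C=\operatorname{diag}(C_1,C_2)$ is diagonal, with $C_1$ containing the $r$ eigenvalues larger than $\gamma$. Split $v$ and the rows of $G$ accordingly. Condition (7) reads $\operatorname{tr}C_2\le\gamma(s-r-2)$. Thus $s\ge r+2$ and $\operatorname{tr}C_2^3\le\gamma^3(s-r-1)$.

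Take $w=C^{3/2}GG_1^+C_1^{-3/2}v_1$, or $w=0$ if $r=0$. Almost surely $G_1G_1^+=I$, so the first block of $h$ vanishes, which gives the first claim. Averaging over $G_2$, and then over $G_1$ with Theorem 3.3, we get

$$E\|h\|^2=\|v_2\|^2+\frac{\operatorname{tr}C_2^3}{s-r-1}\,v_1^TC_1^{-3}v_1\le\|v_2\|^2+\gamma^3v_1^TC_1^{-3}v_1.$$

The second claim follows because $1\le2\gamma/(c+\gamma)$ for $c\le\gamma$, and $(\gamma/c)^3\le2\gamma/(c+\gamma)$ for $c>\gamma$. □

We combine these lemmas with a comparison of regularized covariance matrices, as in [2, 3, 12]. The idea that a final dense sketch can reduce the dimension to the order of $\bar d$ appears in [1], in the context of preconditioning.

**Theorem 3.6.** *Let $\lambda>0$ and $\delta\in(0,1)$, and let $L$ be given by (2). Then (3) holds provided that*

$$p\ge\Big(\frac{32d}{\delta}+8\Big)\log\frac{8n(1+a)^2}{\delta}\qquad\text{and}\qquad k+l\ge\frac{32\bar d}{\delta}+6.$$

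*Proof.* Let $\Phi_S=\Phi(S,:)$ and $C=\frac np\Phi_S^T\Phi_S$. By (2), $L=n\lambda\,\Phi P\Phi$, where $P$ projects onto $V=\operatorname{range}(\Phi_S^TQ)$. This space contains the range of $\Phi_S^T\Phi_S\Phi_S^T\Omega$. Given $S$, the columns of that matrix are independent centered Gaussian vectors with covariance $(pC/n)^3$, so its range has the law of $\operatorname{range}(C^{3/2}G)$. We verify the hypothesis of Lemma 3.4 with $\varepsilon=2\delta$.

Put $\gamma=\delta/4$ and $\psi_i=\sqrt n\,(A+\gamma I)^{-1/2}\Phi(:,i)$. Since $A(A+\gamma I)^{-1}\preceq\gamma^{-1}A(A+I)^{-1}$, the numbers $\|\psi_i\|^2$ are at most $d/\gamma$ and their average is at most $\bar d/\gamma$. Apply Theorem 3.2 twice, with $b=1+d/\gamma$:

- Apply the lower tail to the matrices $\psi_i\psi_i^T+\gamma(A+\gamma I)^{-1}$. Their average is $I$, and their average over $S$ is $(A+\gamma I)^{-1/2}(C+\gamma I)(A+\gamma I)^{-1/2}$.
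- Apply the upper tail to the scalars $1+\|\psi_i\|^2$. Their average lies in $[1,1+\bar d/\gamma]$, and their average over $S$ is $1+\operatorname{tr}C(A+\gamma I)^{-1}$.

It follows that

$$A+\gamma I\preceq2(C+\gamma I)\qquad\text{and}\qquad\operatorname{tr}C(A+\gamma I)^{-1}\le1+2\bar d/\gamma, \tag{8}$$

except with probability at most $(n+1)e^{-p/(8b)}\le\delta/(4(1+a)^2)$.

Fix $u$, and fix $S$ satisfying (8). Then $(C+\gamma I)^{-1}\preceq2(A+\gamma I)^{-1}$, and so

$$\sum_j\min(1,c_j/\gamma)\le2\operatorname{tr}C(C+\gamma I)^{-1}\le4+8\bar d/\gamma\le s-2.$$

Thus Lemma 3.5 applies with $v=\Phi u$. Since $A\preceq2C+\gamma I$, the resulting error satisfies $\|h\|_*^2\le(1+3\gamma)\|h\|^2\le\frac74\|h\|^2$. Moreover,

$$E\|h\|^2\le4\gamma\,u^TA(A+\gamma I)^{-1}u\le\delta\|u\|^2.$$

If $S$ violates (8), we take $w=0$ and use $\|\Phi u\|_*^2\le(1+a)^2\|u\|^2$. Altogether,

$$E\min_{w\in V}\|w-\Phi u\|_*^2\le\Big(\frac{7\delta}{4}+\frac\delta4\Big)\|u\|^2=2\delta\|u\|^2,$$

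and Lemma 3.4 gives (3). □

## 4. A counterexample to the printed threshold

The rank of $L$ is at most $k+l$ however many columns are sampled. Condition (4) takes no account of this limit.

**Proposition 4.1.** *Fix $k\ge1$, $l\ge2$, $\delta\in(0,1)$, and $a>0$ with $(1+a)^2>1+6\delta$. There is $\lambda>0$ such that, for arbitrarily large $n$, some kernel matrix $K$ with unit diagonal and $\|K\|=an\lambda$ has the following property. Every integer $p\in[n/2,n]$ satisfies (4), and for every such $p$ the bound (3) fails for some $z$.*

*Proof.* Choose an integer $r$ so large that

$$(1-s/r)(1+a)^2>1+6\delta\qquad\text{and}\qquad ar^2\ge4t,$$

and put $\lambda=1/(ar)$. For $n$ divisible by $r$, let $K$ be block diagonal with $r$ all-ones blocks of size $n/r$. This is the linear kernel on $r$ orthonormal inputs, each repeated $n/r$ times. All its nonzero eigenvalues equal $n/r=an\lambda$, and $d=\bar d=ra/(1+a)$. Also $tR^2\lambda\delta\le n/4$. Hence the right side of (4) is at most $n/4+O(\log^{3/2}n)$, which is below $n/2$ for large $n$.

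Let $z^1,\dots,z^r$ be an orthonormal basis of the range of $K$. By (1), $\|z^j-z^j_K\|^2=(1+a)^{-2}$. Let $\Pi$ be the orthogonal projection onto the range of $L$. That range contains each $z^j_L$, so

$$\sum_{j=1}^r\|z^j-z^j_L\|^2\ge\sum_{j=1}^r\big(1-\|\Pi z^j\|^2\big)\ge r-\operatorname{tr}\Pi\ge r-s.$$

Taking expectations, we find a fixed index $j$ such that $z=z^j$ satisfies

$$E\|z-z_L\|^2\ge(1-s/r)(1+a)^2\,\|z-z_K\|^2. \tag{9}$$

By the choice of $r$, this contradicts (3). □

For a concrete instance take $n=600$, $r=6$, $k=1$, $l=2$, $\lambda=1/18$ and $\delta=1/2$. Then $a=3$, $d=4.5$ and $R^2=100$, and (4) holds for every $p\ge88$ (with natural logarithms). Inequality (3) promises an error ratio of at most $4$, while (9) gives a ratio of at least $8$.

The construction has three further consequences.

- The statement cannot be repaired by reading $R^2$ as $\max_iK_{ii}$, its meaning in [2]. The right sides of both (4) and (5) are then $O(\log^{3/2}n)$ in our example, while (3) still fails.
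- The proof of Theorem 3.1 bounds the error ratio by $(1+a)^2$ for every $K$. Letting $r\to\infty$ in (9) shows that, for fixed $k$ and $l$, no smaller function of $a$ will do, even when $p=n$.
- For $a=3$, inequality (9) shows that (3) can hold for all $z$ only if $k+l>9r/16=3\bar d/4$. The linear dependence on $\bar d$ in Theorem 3.6 is therefore unavoidable.

## 5. Conclusion

The RNyström error bound of [13] fails with its printed threshold. With the threshold that its proof calls for, it follows from $p\le n$ and $\|z-z_L\|\le\|z\|$, and it holds for every outcome of the algorithm with a better constant. Outside that heavily regularized range, sampling more columns is not enough, and the sketch size must also grow with the degrees of freedom. A sample of order $d/\delta$ times a logarithm, compressed to order $\bar d/\delta$ features, then achieves the factor $1+6\delta$.
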